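# The price of a faithful plug-in: time-rescaling and minimax intensity estimation for spike train analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests for spike trains rescale time with an estimated intensity and then proceed as if it were the true one. We ask how accurate an estimate can be if this is to be legitimate for all tests at once. We observe $n$ i.i.d. Poisson processes whose intensity is $s$-Hölder and bounded away from zero. A possibly randomized estimate is called *faithful on $p$ trials* if these trials, once rescaled to $[0,1]$, are within a fixed total variation distance of their oracle version. For $s\ge1$ and all $p\le n$, the minimax squared $\mathbb L_2$-risk of faithful estimates is of order $n^{-2s/(2s+1)}+p^{1/(2s)}/n$. So subsampling can be dispensed with, but a rate-optimal estimate can be faithful on no more than order $n^{2s/(2s+1)}$ trials. For $1/2<s<1$ and $p=n$, the order is $n^{-(4s-1)/(4s+2)}$, which gives an elbow at $s=1$. When $p=n$, these prices must be paid even at a constant intensity.

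## 1 Introduction

A standard way to check a model for spike trains is the time-rescaling theorem [2]: transformed by its compensator, a point process becomes homogeneous Poisson. The compensator is unknown, so an estimate is plugged in. Reynaud-Bouret, Rivoirard, Grammont and Tuleau-Malot [1] showed how much this can distort the Kolmogorov-Smirnov (K.S.) test of uniformity. Their remedy is to estimate on all $n$ trials and to test on only $p\ll n$ of them. They recommend adaptive rate-optimal estimates, for which $p=n^\gamma$ with $\gamma<2s/(2s+1)$ is admissible at smoothness $s$. They leave open the corresponding result for tests on the interspike intervals (ISI).

Practitioners examine the rescaled trains in many ways, so one would like the time-rescaling theorem itself to survive the plug-in. This raises a question linking the two halves of [1]: *how accurate can an estimate be if $p$ trials rescaled by it must be statistically indistinguishable from correctly rescaled ones?* We answer it in the inhomogeneous Poisson model, with matching upper and lower bounds.

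Earlier work on plug-in deals either with particular statistics or with parametric models. For parametric point processes, the compensated empirical process can be transformed so as to have a distribution-free weak limit [3, 4]. Randomization has been used to remove estimated parameters since Durbin [5], who replaced sufficient statistics by fresh draws. It also underlies pivotal quantities evaluated at a posterior draw [6] and approximate co-sufficient sampling [7, 8]. The latter has total variation guarantees, for resampled copies of the data under a parametric null. On the negative side, Bickel and Ritov [9] proved that a rate-optimal estimate cannot be efficient for all bounded linear functionals, and [10] gives lower bounds on the variance of estimates with small bias. Our constraint concerns the law of the residuals, which depend nonlinearly on the estimate. To our knowledge, neither this minimax problem nor its rates have appeared before.

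Section 2 states the results and Section 3 describes the estimates. The remaining proofs are in the Additional Files.

We observe $N_1,\dots,N_n$, i.i.d. Poisson processes on $[0,1]$ with intensity $\lambda$, and we set
$$\Lambda(t)=\int_0^t\lambda,\qquad F=\Lambda/\Lambda(1),\qquad f=F'.$$
The aggregated process of the first $p$ trials is $N^{a,p}$. The norm $\|g\|_{C^s}$ is the largest sup norm of the derivatives of order at most $k=\lceil s\rceil-1$, plus the $(s-k)$-Hölder constant of $g^{(k)}$. For a fixed $L>1$,
$$\mathcal S(s,L)=\{\lambda:\ \lambda\ge 1/L,\ \|\lambda\|_{C^s}\le L\}.$$
Total variation and Kullback-Leibler divergence are written $\mathrm{TV}$ and $\mathrm{KL}$, and $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may change from line to line. The symbols $o$ and $O_{\mathbb P}$ are uniform over the class.

## 2 Faithful plug-in: subsample size against accuracy

An *estimate* is a nonnegative function $\hat\lambda\in\mathbb L_2$ with positive integral, computed from the $n$ trials and an independent random seed. It defines the time change $\hat F(t)=\int_0^t\hat\lambda/\int_0^1\hat\lambda$. The oracle residuals $F(N_i)$ are i.i.d. homogeneous Poisson processes on $[0,1]$.

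**Definition.** Fix $\delta\in(0,1)$. An estimate is *faithful on $p$ trials* if, for every $\lambda\in\mathcal S(s,L)$, the laws of $(\hat F(N_i))_{i\le p}$ and $(F(N_i))_{i\le p}$ are at total variation distance at most $\delta$. We set
$$\mathcal R(n,p)=\inf_{\hat\lambda\text{ faithful on }p\text{ trials}}\ \sup_{\lambda\in\mathcal S(s,L)}\mathbb E_\lambda\|\hat\lambda-\lambda\|_2^2 .$$

Without the constraint, the minimax risk is classically of order $n^{-2s/(2s+1)}$ [11, 12].

### 2.1 A Gaussian analogy

This subsection is only heuristic. Suppose that $Y_k=\theta_k+\xi_k/\sqrt n$ with Gaussian noise. Estimating $\theta_k$ by $Y_k+\xi_k'/\sqrt n$, with fresh noise $\xi'_k$, leaves a residual with exactly the oracle law, at a cost of order $1/n$. Coordinates that are not estimated stay in the residuals as a bias. If $d$ coordinates are estimated, this bias is invisible when $nd^{-2s}\lesssim1$. This suggests $d\asymp n^{1/(2s)}$ and a risk $d/n$.

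A time change, however, also moves the points, by about $n^{-1/2}$. When $s<1$, the critical details of $\lambda$ are finer than this displacement. They are partly blurred, and faithfulness becomes cheaper than the analogy predicts.

### 2.2 The optimal rates

**Theorem 1.** *For $n$ large enough, the following holds with constants depending only on $s,L,\delta$.*

*(i) If $s\ge1$, then for all $1\le p\le n$,*
$$\mathcal R(n,p)\asymp n^{-\frac{2s}{2s+1}}+\frac{p^{1/(2s)}}{n}.$$

*(ii) If $1/2<s<1$, then*
$$\mathcal R(n,n)\asymp n^{-\frac{4s-1}{4s+2}}.$$

For $s\ge1$, faithfulness is therefore compatible with the optimal rate if and only if $p=O(n^{2s/(2s+1)})$. The subsample size that appears in [1] as a sufficient condition for one test is the exact limit when all tests are considered. For a Lipschitz intensity, one can have risk $n^{-2/3}$ and test on $n^{2/3}$ trials, or have risk $n^{-1/2}$ and test on all of them.

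For $s>1/2$, put
$$D_n=n^{1/(2s)}\ \text{ if } s\ge1,\qquad D_n=n^{3/(4s+2)}\ \text{ if } s<1,$$
so that $\mathcal R(n,n)\asymp D_n/n$. The next result rules out any adaptation to a simpler intensity.

**Theorem 2.** *Let $s>1/2$. There is $c=c(s,L,\delta)>0$ such that, for $n$ large enough, every estimate that is faithful on $n$ trials satisfies $\mathbb E_{\lambda\equiv1}\|\hat\lambda-1\|_2^2\ge cD_n/n$.*

### 2.3 Cumulated tests on the whole sample

> **Test** of $H_0$: "the trials are i.i.d. Poisson with intensity in $\mathcal S(s,L)$", where $s>1/2$.
>
> 1. Compute the estimate of Section 3 with $p=n$.
> 2. Form the cumulated process $\{(i-1+\hat F(T))/n:\ i\le n,\ T\in N_i\}$.
> 3. Apply any level $\alpha$ test of the hypothesis that these points, given their number, are a uniform sample.

The oracle cumulated process is homogeneous Poisson, so this test has level at most $\alpha+\delta$ for large $n$. Step 3 may be the K.S. test of exponentiality of the intervals divided by their mean, with the quantiles of the homogeneous case. For the Poisson model and these estimates, this provides the ISI test asked for in [1].

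## 3 Construction of faithful estimates

### 3.1 Reduction to an i.i.d. sample

Let $X_1,\dots,X_n$ be i.i.d. with density $f$. For a randomized density estimate $\hat f$ with c.d.f. $\hat F$, let $\Delta_k$ be the total variation distance between the law of $(\hat F(X_i))_{i\le k}$ and the uniform law on $[0,1]^k$.

**Proposition 1.** *Let $s>1/2$ and $A\ge1$, and let $d$ be a power of 2 with $n^{1/(2s+1)}\le d\le AD_n$. There is an estimate $\hat f$, symmetric in the $X_i$, such that uniformly over densities $f\in\mathcal S(s,L)$ and over such $d$,*
$$\|\hat f-f\|_2^2=O_{\mathbb P}(d/n),$$
*and*

*(a) if $s\ge1$, then $\Delta_k\le C\sqrt k\,d^{-s}+o(1)$, uniformly in $k\le n$;*

*(b) if $s<1$ and $d\ge D_n$, then $\Delta_n\le C(D_n/d)^{2s+1}+o(1)$.*

*The constant $C$ does not depend on $A$.*

The upper bounds of Theorem 1 follow. Take $d$ within a factor 2 of $A_0(n^{1/(2s+1)}+p^{1/(2s)})$ in case (i), and of $A_0D_n$ in case (ii). The total number of points $M$ lies in $[n/(2L),2Ln]$ with probability tending to 1; otherwise put $\hat\lambda=1$. Given $M$, the points are i.i.d. with density $f\in\mathcal S(s,L^2)$, and their trial labels are independent of them. Apply Proposition 1 to these points and put $\hat\lambda=(M/n)\hat f$. Then $\|\hat\lambda-\lambda\|_2^2=O_{\mathbb P}(d/n)$.

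The first $p$ trials contain on average at most $Lp$ points. Conditioning on the labels thus bounds the distance in the Definition by $CA_0^{-s}+o(1)$, which is less than $\delta/2$ for large $A_0$.

Finally, let $\check\lambda$ be a usual rate-optimal estimate, clipped to $[1/L,L]$. Replace $\hat\lambda$ by $\check\lambda$ when $\|\hat\lambda-\check\lambda\|_2^2>A_1d/n$. For large $A_1$ this has probability at most $\delta/2$. The resulting estimate is faithful and has risk $O(d/n)$.

### 3.2 Block estimate ($s\le1$)

The map
$$m_t(u)=\frac{e^tu}{1-u+e^tu}$$
is an increasing bijection of $[0,1]$, namely translation by $t$ on the logit scale. Write $n+1=b_1+\dots+b_d$ with $b_j\in\{b,b+1\}$.

> 1. Take the knots $Y_0=0$, $Y_j=X_{(b_1+\dots+b_j)}$, $Y_d=1$, and let $S_j=Y_j-Y_{j-1}$.
> 2. Write the $b_j-1$ points inside block $j$ as $Y_{j-1}+S_ju_{j,i}$.
> 3. Draw $(\tilde S_j)\sim\mathrm{Dirichlet}(b_1,\dots,b_d)$. Independently for each $j$, draw $\tau_j$ with density proportional to $t\mapsto\prod_im_t'(u_{j,i})$.
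> 4. Set $\hat F(Y_{j-1}+S_ju)=\sum_{l<j}\tilde S_l+\tilde S_j\,m_{\tau_j}(u)$ for $u\in[0,1]$.

Redrawing the block lengths follows the idea of [5]. The draw of $\tau_j$ is a generalized Gibbs step in the sense of Liu and Sabatti [13].

### 3.3 Flow estimate ($s>1$)

Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be a sufficiently regular boundary-corrected wavelet basis [14], ordered by level. Put $v_k(x)=\int_0^x\varphi_k$. Fix $0<\epsilon<(s-1)/(4s)$, and let $d_0$ be a power of 2 with $d_0^{s+1}\asymp n^{1/2-\epsilon}$.

> 1. Let $\hat c_k=n^{-1}\sum_i\varphi_k(X_i)$ and $\sigma_k^2=kn^{\epsilon-1}$. With i.i.d. standard Gaussian $\zeta_k$, form the pilot
> $$\bar f=1+\sum_{1\le k<d_0}(\hat c_k+\sigma_k\zeta_k)\varphi_k .$$
> If $\min\bar f<1/(2L)$, replace it by $1$. Let $\bar F$ be its c.d.f.
> 2. Starting from $x_i(0)=\bar F(X_i)$ and an independent $w(0)\sim\mathcal N(0,I_{d-1})$, solve
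> $$\dot x_i=\frac1{\sqrt n}\sum_{1\le k<d}w_kv_k(x_i),\qquad \dot w_k=\frac1{\sqrt n}\sum_{i=1}^n\varphi_k(x_i).\tag{1}$$
> 3. All the $x_i$ solve the same scalar equation, whose flow $\Theta_t$ is an increasing diffeomorphism of $[0,1]$. Set $\hat F=\Theta_{\pi/2}\circ\bar F$.

To first order, (1) rotates the empirical coefficients of the sample and the fresh noise $w$ into each other, so a quarter turn exchanges them. The system is in the spirit of Andersen's extended dynamics [15]. We analyze it with Yau's relative entropy method [16].

## 4 Conclusion

In the Poisson model with $s>1/2$, a single estimate can make all tests on the rescaled trials valid, up to $\delta$, without subsampling. It cannot be rate-optimal, and Theorem 1 gives the exact order of the loss. The tests that witness the lower bounds depend on the intensity, so nothing prevents one given test from being valid with a rate-optimal estimate. The Poisson hypothesis can also be tested exactly by relabelling spikes across trials; our results concern what an estimated time change can achieve.

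We have not determined $\mathcal R(n,p)$ for $s\le1/2$, nor for general $p$ when $s<1$. Hawkes processes, for which the time change differs from trial to trial, also remain open.

## 5 Additional Files

### 5.1 Additional file 1: the block estimate

Here $1/2<s\le1$, so $b\asymp n/d\gtrsim n^{1/4}$. Put $\Gamma_j=F(Y_j)$ and $w_j=\Gamma_j-\Gamma_{j-1}$. The vector $(w_j)$ is Dirichlet$(b_1,\dots,b_d)$, with means $\mu_j=b_j/(n+1)$. A Beta variable with first parameter $b_j$ differs from its mean by a factor of 2 or more with probability at most $2e^{-cb}$.

Given the knots, the configurations $u_j=(u_{j,i})_i$ are independent samples with densities
$$q_j(u)=\frac{S_j}{w_j}f(Y_{j-1}+S_ju),\qquad \|q_j-1\|_\infty\le Cw_j^s .$$

On the logit scale, passing from $u_j$ to $m_{\tau_j}(u_j)$ redraws one coordinate from its conditional law given the differences between coordinates, computed for an i.i.d. logistic sample. This has two consequences.

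* **(G1)** If $u_j$ is a uniform sample, so is $m_{\tau_j}(u_j)$.
* **(G2)** The conditional law of $m_{\tau_j}(u_j)$ is unchanged if $u_j$ is first replaced by $m_t(u_j)$, for any $t$.

If the $u_j$ were independent uniform samples, (G1) and the law of $(\tilde S_j)$ would make the ordered residuals exactly uniform order statistics. The vector $(\hat F(X_i))_{i\le n}$ is exchangeable. Hence its TV or KL distance from uniformity is at most that of $(u_j)_{j\le d}$. By (G2), the same holds with $(m_{t_j}(u_j))_{j\le d}$, for any functions $t_j$ of the knots.

#### 5.1.1 Accuracy

For $|t|\le1$ we have $|m_t(u)-u|\ge|t|u(1-u)/2$, and $m_t(u)$ increases with $t$. Suppose that $u_j$ is uniform. Apply Hoeffding's inequality to the empirical means of $u_{j,i}$, of $u_{j,i}(1-u_{j,i})$ and, by (G1), of $m_{\tau_j}(u_{j,i})$. This gives
$$\mathbb P(|\tau_j|>t)\le Ce^{-cbt^2},\qquad 0\le t\le1 .$$
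Under the true conditional law, on $\{w_j\le2\mu_j\}$, the likelihood ratio of $u_j$ has second moment at most $\exp(Cbd^{-2s})\le C$. By the Cauchy-Schwarz inequality, the same tail bound holds with other constants.

So, with probability tending to 1, all $|\tau_j|\le1$ and all $w_j,\tilde S_j$ lie in $[\mu_j/2,2\mu_j]$. On block $j$ we have $\hat f=(\tilde S_j/S_j)m'_{\tau_j}(u)$ and $f=(w_j/S_j)q_j(u)$. Therefore
$$\|\hat f-f\|_2^2\le\frac Cd\sum_j\big[(\tilde S_j/w_j-1)^2+\tau_j^2+d^{-2s}\big]=O_{\mathbb P}(1/b+d^{-2s})=O_{\mathbb P}(d/n).$$

#### 5.1.2 Proof of Proposition 1(a) for $s=1$

By convexity, the KL divergence of the $n$ residuals from uniformity is at most $\sum_jb_j\mathbb E\|q_j-1\|_2^2\le Cnd^{-2}$. Divergence from a product measure is superadditive over disjoint groups of coordinates. By exchangeability, the first $k$ residuals thus have divergence at most $Cnd^{-2}/\lfloor n/k\rfloor\le 2Ckd^{-2}$. Pinsker's inequality concludes.

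#### 5.1.3 Proof of Proposition 1(b)

Here the knots must be averaged out. Let $\psi=F^{-1}$, and let $\ell=\log f\circ\psi=-\log\psi'$, which is $s$-Hölder. For a block with $\Gamma_{j-1}=a$ and $w_j=w$, choose
$$t_j=t(a)=\log\frac{\psi(a+w)-\psi(a+w/2)}{\psi(a+w/2)-\psi(a)} .$$
Let $\tilde q_j$ be the conditional density of the points $m_{t_j}(u_{j,i})$, and put
$$h_j=(\tilde q_j-1)\mathbf 1_{\{\mu_j/2\le w_j\le2\mu_j\}},\qquad\mathcal F_i=\sigma(w_1,\dots,w_i).$$

**Lemma 1.** *We have $\|h_j\|_\infty\le Cd^{-s}$. Moreover, if $k=\min(j-1-i,\,d-j)\ge b$, then almost surely*
$$\|\mathbb E[h_j\mid\mathcal F_i]\|_\infty\le Cd^{-s}\big[(b/k)^{1-s/2}+n^{-s/2}\big].$$

*Proof. Expansion.* Fix $y\in[0,1]$ and $w$. With $S(a)=\psi(a+w)-\psi(a)$ and $\kappa(a)=F\big(\psi(a)+S(a)m_{-t(a)}(y)\big)$, we have
$$\tilde q_j(y)=\frac{S}{w}\,e^{\ell(\kappa)}\,m'_{-t}(y).$$
Since $\psi'$ is $s$-Hölder and bounded below, $t=O(w^s)$, $t'=O(w^{s-1})$ and $S'=O(w^s)$. Consequently
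$$\kappa(a)=a+wy+O(w^{1+s}),\qquad\kappa'(a)=1+O(w^s).$$
Up to errors $O(w^{2s})$,
$$\log\frac Sw=-\int_0^1\ell(a+wv)\,dv,\qquad t=2\Big(\int_0^{1/2}-\int_{1/2}^1\Big)\ell(a+wv)\,dv,\qquad\log m'_{-t}(y)=(2y-1)t .$$
Define the signed measure
$$\nu_y(dv)=\delta_y(dv)-dv+2(2y-1)(\mathbf 1_{v<1/2}-\mathbf 1_{v>1/2})\,dv$$
on $[0,1]$. It annihilates affine functions, and
$$\tilde q_j(y)-1=\int\ell(a+wv)\,\nu_y(dv)+\big[\ell(\kappa(a))-\ell(a+wy)\big]+O(w^{2s}).\tag{2}$$
This proves the first claim.

*Law of $a$.* Let $\theta=(1-\Gamma_i)/\mathbb E(1-\Gamma_i)$, so that $\mathbb E[w_j\mid\mathcal F_i]=\theta\mu_j$. If $\theta\notin[1/4,4]$, the indicator in $h_j$ has conditional mean at most $2e^{-cb}$, and we are done.

Otherwise, condition also on $w_j=w\in[\mu_j/2,2\mu_j]$. Then $a=\Gamma_i+(1-\Gamma_i-w)U$, where $U$ is Beta with parameters $b_{i+1}+\dots+b_{j-1}$ and $b_{j+1}+\dots+b_d$. Let $\pi$, $\bar a$ and $\rho$ be the density, mean and standard deviation of $a$. We have
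$$\rho\asymp\sqrt{kb}/n,\qquad w/\rho\asymp\sqrt{b/k}\le1,\qquad\rho\le Cn^{-1/2}.$$
For Beta densities with both parameters at least 10, and their affine images, a direct moment computation gives $\int(\pi^{(r)})^2/\pi\le C\rho^{-2r}$ for $r=1,2$. Also, $\pi$ and $\pi'$ vanish at the ends of the support. By the Cauchy-Schwarz inequality,
$$\int(\rho+|a-\bar a|)^s|\pi^{(r)}(a)|\,da\le C\rho^{s-r},\qquad r=0,1,2.\tag{3}$$

*Averaging.* Let $\ell_0=\ell-\ell(\bar a)$, with successive primitives $\ell_1$ and $\ell_2$. After two integrations by parts, the first term of (2) has mean
$$\int\pi''(a)\int\ell_2(a+wv)\,\nu_y(dv)\,da .$$
The inner integral is $O(w^2(w+|a-\bar a|)^s)$, because $\nu_y$ annihilates affine functions. By (3), this mean is $O(w^2\rho^{s-2})$.

The second term of (2) has mean
$$\int\ell_0(\kappa)(1-\kappa')\,\pi\,da-\int\big[\ell_1(\kappa)-\ell_1(a+wy)\big]\pi'\,da=O(w^s\rho^s+w^{1+s}\rho^{s-1}).$$
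The total is $O\big(w^s[(w/\rho)^{2-s}+\rho^s]\big)$, as claimed. ∎

Replacing $\tilde q_j$ by $1+h_j$ in all blocks changes the law by at most $2de^{-cb}$ in total variation. Let $(\tilde h_j,\tilde{\mathcal F}_j)$ come from an independent copy of the knots. The $\chi^2$ divergence of the modified law from uniformity is
$$\mathbb E\prod_j(1+\langle h_j,\tilde h_j\rangle)^{b_j-1}-1\le\mathbb Ee^{W}-1,\qquad W=\sum_j(b_j-1)\langle h_j,\tilde h_j\rangle .$$

Put $v=b^2d^{-2s}$ and $\mathcal G_i=\mathcal F_i\vee\tilde{\mathcal F}_i$. Any $b$ consecutive terms of $W$ sum to $O(v)$. By independence of the two copies and Lemma 1,
$$\Big|\mathbb E\Big[\sum_{j>i}(b_j-1)\langle h_j,\tilde h_j\rangle\,\Big|\,\mathcal G_i\Big]\Big|\le Cbd^{-2s}\Big(b+\sum_{k\ge b}(b/k)^{2-s}+dn^{-s}\Big)\le Cv .$$
The last step uses $s<1$ to sum the series, and $s>1/2$ to get $n^{1-s}=o(b^2)$.

Thus $|\mathbb EW|\le Cv$, and the martingale $(\mathbb E[W\mid\mathcal G_{lb\wedge d}])_l$ has $\lceil d/b\rceil$ increments, each bounded by $Cv$. The Azuma-Hoeffding bound gives
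$$\log\mathbb Ee^W\le Cv+C\frac dbv^2,\qquad\frac dbv^2\le Cn^3d^{-4s-2}=C(D_n/d)^{4s+2}.$$
Since $d/b\to\infty$, we also have $v\to0$. Taking the square root of the $\chi^2$ bound proves (b). ∎

### 5.2 Additional file 2: the flow estimate

Here $s>1$, so $d_0\le d=o(\sqrt n)$. The choice of $\epsilon$ ensures that
$$\eta_n:=d_0^{-2s}\log n=o(n^{-1/2}).$$

We use standard properties of the basis. If $u$ is a combination of wavelets of level $j$ with coefficients at most $a2^{-j/2}$, then $\|\int_0^\cdot u\|_\infty$, $\|u\|_\infty$, $\|u'\|_\infty$ and $\|u\|_{C^s}$ are at most $Ca$ times $2^{-j}$, $1$, $2^j$ and $2^{js}$ respectively. For the level $j$ part of a function with bounded $C^s$ norm, one can take $a=C2^{-js}$. The projections $P_d$ on $\mathrm{span}(\varphi_k:k<d)$ are uniformly bounded on $C^s$, and $\sum_{k<d}\varphi_k^2\le Cd$.

#### 5.2.1 The pilot is almost independent of the data

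Replace $\hat c_k$ by $c_k=\int f\varphi_k$ in the pilot. The KL divergence between the two joint laws of (data, pilot) is at most
$$\sum_{1\le k<d_0}\frac{\mathrm{Var}(\hat c_k)}{2\sigma_k^2}\le Cn^{-\epsilon}\log n\to0 .$$
We may therefore work with the modified pilot, which is independent of the data.

With probability tending to 1, $\max_k|\zeta_k|\le n^{\epsilon/2}$. The noise at level $j$ then has $a\le C2^jd_0^{-s-1}$. Summing over levels, we get $\|\bar f\|_{C^s}\le C$ and
$$\|\bar f-f\|_\infty\le Cd_0^{-s},\quad\|\bar f'-f'\|_\infty\le Cd_0^{1-s},\quad\|\bar F-F\|_\infty\le Cd_0^{-s-1}\log n .$$

Condition on such a pilot. The $x_i(0)$ are i.i.d. with density $q=(f/\bar f)\circ\bar F^{-1}$, and $\|q\|_{C^s}\le C$. Write $q=1+g+r$ with $r=q-P_dq$, and let $G=\int_0^\cdot g$. Note that $\int_0^\cdot(q-1)=(F-\bar F)\circ\bar F^{-1}$. Then $\|r\|_\infty\le Cd^{-s}$, and
$$\|g\|_\infty+\|r\|_\infty\le Cd_0^{-s},\quad\|g'\|_\infty+\|r'\|_\infty\le Cd_0^{1-s},\quad\|G\|_\infty\le Cd_0^{-s-1}\log n.\tag{4}$$

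#### 5.2.2 Relative entropy along the flow

The $v_k$ vanish at $0$ and $1$, and $\dot w$ is bounded, so (1) has a global flow on $[0,1]^n\times\mathbb R^{d-1}$. Its divergence equals $\langle w,\dot w\rangle$. It therefore preserves $\mu=\mathrm{Leb}\otimes\mathcal N(0,I)$.

Set $q_t=1+r+g\cos t$ and $\beta_t=\sqrt n\,\sin t\,(\langle g,\varphi_k\rangle)_{1\le k<d}$. The law $Q_t=q_t^{\otimes n}\otimes\mathcal N(\beta_t,I)$ has $\mu$-density
$$\rho_t(x,w)=\prod_iq_t(x_i)\ \exp\big(\langle\beta_t,w\rangle-|\beta_t|^2/2\big).$$
Let $H(t)$ be the KL divergence of the law of $z_t=(x(t),w(t))$ from $Q_t$.

**Lemma 2.** $\sup_{t\le\pi/2}H(t)\le C(n\eta_n^2+d_0^{2-2s})=o(1)$.

*Proof.* Since $z_0\sim Q_0$ and $\mu$ is preserved,
$$H(t)=\mathbb E[\log\rho_0(z_0)-\log\rho_t(z_t)].$$
Write $w=\beta_t+\xi$. We have $n^{-1/2}\sum_k\beta_{t,k}v_k=G\sin t$ and $n^{-1/2}\sum_k\beta_{t,k}\varphi_k=g\sin t$. Differentiating along (1) gives
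$$\frac{d}{dt}\log\rho_t(z_t)=\sum_ie_t(x_i)+\frac1{\sqrt n}\sum_{i,k}\xi_k\frac{q_t'v_k}{q_t}(x_i)+\sqrt n\cos t\sum_k\xi_k\langle g,\varphi_k\rangle,$$
where
$$e_t=\sin t\ \frac{-g+q_t'G+q_tg}{q_t}=\sin t\ \frac{((q_t-1)G)'}{q_t}.$$
The function $e_t$ is centered under $q_t$, and $\|e_t\|_\infty\le C\eta_n$ by (4).

Let $u=(q_t'v_k/q_t)_k$. Integration by parts gives $\int u_kq_t=-\cos t\,\langle g,\varphi_k\rangle$. The last two terms therefore combine into $\langle\xi,Z\rangle$, where
$$Z=n^{-1/2}\sum_i\Big(u(x_i)-\int uq_t\Big).$$
Bessel's inequality gives $\sum_kv_k(x)^2\le1/4$. Hence the summands of $Z$ have norm at most $\kappa:=\sup_t\|q_t'/q_t\|_\infty\le Cd_0^{1-s}$.

Under $Q_t$, the vector $\xi$ is standard Gaussian and independent of $Z$. Hoeffding's inequality in Hilbert space [17, Theorem 3.5] gives $Q_t(|Z|\ge y)\le2e^{-y^2/(2\kappa^2)}$. So, as soon as $\kappa^2\le1/8$,
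$$\mathbb E_{Q_t}e^{-2\langle\xi,Z\rangle}=\mathbb E_{Q_t}e^{2|Z|^2}\le1+16\kappa^2 .$$
The scalar Hoeffding lemma gives $\mathbb E_{Q_t}e^{-2\sum_ie_t(x_i)}\le e^{2n\|e_t\|_\infty^2}$.

Now use the entropy inequality $\mathbb EV\le H(t)+\log\mathbb E_{Q_t}e^V$ with $V=-\sum_ie_t(x_i)-\langle\xi,Z\rangle$, followed by the Cauchy-Schwarz inequality. We obtain
$$H'(t)\le H(t)+n\|e_t\|_\infty^2+8\kappa^2 .$$
Since $H(0)=0$, Gronwall's lemma concludes. ∎

The residuals are the $x_i(\pi/2)$, and $q_{\pi/2}=1+r$. By Pinsker's inequality, the first $k$ of them are within
$$\sqrt{H(\pi/2)/2}+\sqrt{k/2}\,\|r\|_2\le o(1)+C\sqrt k\,d^{-s}$$
of uniformity. This proves Proposition 1(a).

#### 5.2.3 Accuracy

The entropy inequality with $V=|\xi|^2/4$ gives $\mathbb E|\xi(t)|^2\le Cd$. Thus $J=\int_0^{\pi/2}|\xi(t)|\,dt=O_{\mathbb P}(\sqrt d)$. From (1),
$$\|\Theta_t-\mathrm{id}\|_\infty\le\|G\|_\infty+\frac J{\sqrt n},\qquad\log\Theta_t'=\int_0^t\Big(g\sin t'+\frac1{\sqrt n}\sum_k\xi_k(t')\varphi_k\Big)\circ\Theta_{t'}\,dt' .$$
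In particular, $\sup_t\|\log\Theta_t'\|_\infty\le\|g\|_\infty+CJ\sqrt{d/n}=o_{\mathbb P}(1)$. On an event of probability tending to 1, composition with $\Theta_t$ therefore changes $\mathbb L_2$ norms by a bounded factor. On this event,
$$\|\log\Theta'_{\pi/2}-g\|_2\le\|g'\|_\infty\big(\|G\|_\infty+J/\sqrt n\big)+CJ/\sqrt n .$$
Also $\|\log q-g\|_\infty\le C(d^{-s}+\eta_n)$. It follows that $\|\Theta'_{\pi/2}-q\|_2=O_{\mathbb P}(\sqrt{d/n})$. Finally,
$$\hat f-f=\bar f\cdot(\Theta'_{\pi/2}-q)\circ\bar F,$$
which completes the proof of Proposition 1. ∎

### 5.3 Additional file 3: lower bounds

#### 5.3.1 Common framework

Let $\hat\lambda$ be faithful on $p$ trials. We put a prior on intensities in $\mathcal S(s,L)$ with $\Lambda(1)=1$ and $\|\lambda-1\|_\infty\le a=o(1)$. Unless specified otherwise, probabilities include the draw of $\lambda$.

An event is called *likely* if its probability is at least $1-(1-\delta)/20$ for large $n$. Constants may now depend on $\delta$. They do not depend on the tuning constants $A$ and $\eta$ below, although the $o(1)$ terms may.

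Let $\Pi$ be $N^{a,p}$ with all times multiplied by $p$. It has intensity $\lambda_p(t)=\lambda(t/p)$, and we extend it independently with intensity 1 beyond $p$. Denote its points by $T_1<T_2<\cdots$, with $T_0=0$. For a block size $b\ge p^{1/4}$ and for $jb\le p/2$, put
$$Z_j=b^{-1/2}(T_{jb}-T_{(j-1)b}-b).$$
Define $\tilde Z_j$ in the same way from $p\hat F(N^{a,p})$. With probability tending to 1, all these blocks end before $p$ and have length at most $2b$.

On this event, $\tilde Z_j-Z_j$ is $pb^{-1/2}$ times the integral of $\hat F'-1$ over an interval of length at most $2b/p$, and these intervals are disjoint. If moreover $\|\hat\lambda-1\|_2\le1/2$, the Cauchy-Schwarz inequality gives
$$|\tilde Z-Z|^2\le2p\|\hat F'-1\|_2^2\le8p\|\hat\lambda-1\|_2^2.\tag{5}$$

The index of the current gap, $k(t)=1+\Pi([0,t))$, is predictable. For any finitely supported sequence $h$,
$$\sum_kh(k)\,(1-T_k+T_{k-1})=\int h(k(t))\,(d\Pi-dt).\tag{6}$$

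In each case we construct a level $R$, a statistic $V(\lambda,\tilde Z)$ and a threshold with two properties.

* For the oracle residuals, $V$ is likely to be below the threshold.
* For the plug-in residuals, $V$ exceeds the threshold whenever $\|\hat\lambda-1\|_2^2\le R$ and at most nine likely events occur.

Applying faithfulness for each $\lambda$ and averaging over the prior then yields
$$\mathbb P\big(\|\hat\lambda-1\|_2^2>R\big)\ge(1-\delta)/2.\tag{7}$$
If $a^2\le R/4$, the maximal risk is at least $(1-\delta)R/8$.

#### 5.3.2 The case $s\ge1$

The unconstrained lower bound $cn^{-2s/(2s+1)}$ applies to randomized estimates by Jensen's inequality. We may thus assume $p\ge A'n^{2s/(2s+1)}$, with $A'$ as large as we wish. Take
$$b=\lceil Ap^{1-1/(2s)}\rceil\ge A\sqrt p,\qquad d=\lfloor p/(4b)\rfloor,\qquad a=c_1(b/p)^s ,$$
so that $a\sqrt p\asymp A^s$.

Let $\chi\not\equiv0$ be smooth, supported in $[0,1]$, odd about $1/2$, and with $0\le\chi\le1$ on $[0,1/2]$. With i.i.d. uniform signs $\varepsilon_j$, set
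$$\lambda_p(t)=1+a\sum_{j\le d}\varepsilon_j\,\chi\Big(\frac t{2b}-j+1\Big),\qquad V(z)=\sum_{j\le d}\varepsilon_j(z_{2j}-z_{2j-1}).$$
For small $c_1$, we have $\lambda\in\mathcal S(s,L)$. For the oracle residuals, up to an event of vanishing probability, $V$ is centered with variance $2d$.

*The raw data carry a signal.* Let $h$ equal $\varepsilon_j$ on the first half of $(2(j-1)b,2jb]$, equal $-\varepsilon_j$ on the second half, and vanish beyond $2bd$. By (6),
$$V(Z)=b^{-1/2}\int h(k(t))\,(d\Pi-\lambda_p\,dt)+b^{-1/2}\int h(k(t))(\lambda_p(t)-1)\,dt .$$
The first term is centered with variance $2d$.

With $h(t)$ in place of $h(k(t))$, the second integral would equal $2abd\|\chi\|_1$. This substitution costs at most $CadE$, where $E=\sup_{t\le p}|k(t)-t|$, since it only affects times within $E$ of a multiple of $b$. By Doob's inequality, $\mathbb EE\le C\sqrt p+ab\le(C/A+a)b$. For large $A$, on two likely events, we obtain
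$$V(Z)\ge cA^s\sqrt d .$$

*An accurate estimate cannot remove it.* Given all the trials and the seed, the $\varepsilon_j$ are independent, with means $e_j$. The quantity $\mathbb Ee_j^2$ is at most the squared Hellinger distance between the two possible laws of the data on cell $j$, which is at most $Cna^2b/p$. So $\mathbb E|e|^2\le Cna^2$.

Now $V(\tilde Z)-V(Z)=\sum_j\varepsilon_jy_j$, where $y$ is a function of the data and the seed, and $|y|^2\le2|\tilde Z-Z|^2$. By Markov's inequality and the conditional Chebyshev inequality, on two likely events,
$$|V(\tilde Z)-V(Z)|\le C|y|(a\sqrt n+1).$$
If $\|\hat\lambda-1\|_2^2\le R:=\eta d/n$, then (5) bounds the right side by $C\sqrt\eta\,A^s\sqrt d$.

Taking $A$ large and $\eta$ small gives (7), with a threshold $cA^s\sqrt d/2$ and $R\asymp p^{1/(2s)}/n$. Since $a^2\asymp1/p$, we have $a^2\le R/4$ when $A'$ is large. This proves the lower bound of Theorem 1(i).

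#### 5.3.3 The case $1/2<s<1$, $p=n$

Blocks no longer line up with the oscillations of $\lambda$, so we use a statistic that is insensitive to phase. Take
$$b=\lceil An^{\frac{4s-1}{4s+2}}\rceil,\quad K=\lfloor n/(2b^2)\rfloor,\quad B=\lfloor\eta b\rfloor,\quad a=c_1(b/n)^s,\quad\beta=ab/\sqrt2 .$$
Since $1/2<s<1$,
$$K\to\infty,\qquad\sqrt n=o(b^2),\qquad\beta^2\sqrt K\asymp A^{2s+1},\qquad\beta\to0.$$

On each window $I_w=((w-1)b^2,wb^2]$, $w\le K$, set
$$\lambda_p(t)=1+\varepsilon_w\,a\sin(2\pi\omega_wt/b^2),$$
and put $\lambda_p=1$ elsewhere. The signs $\varepsilon_w$ and the frequencies $\omega_w\in\{1,\dots,B\}$ are independent and uniform. The function $\lambda-1$ is bounded by $a$ and is $(2\pi an/b)$-Lipschitz. Hence $\lambda\in\mathcal S(s,L)$ for small $c_1$.

Write $\mathrm e(x)=e^{2\pi ix}$ and $\Psi(z)=\min(|z|,1)$. Let $\mathrm{Av}$ denote the average over $w\le K$ and $\omega\le B$. Define
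$$C_{w,\omega}=\frac1b\int_{I_w}\mathrm e(\omega t/b^2)\,(d\Pi-dt),\qquad\hat C_{w,\omega}(z)=\frac1{\sqrt b}\sum_{j=1}^b\mathrm e(\omega j/b)\,z_{(w-1)b+j},$$
$$V(z)=\sum_{w\le K}\Big[\Psi\big(\hat C_{w,\omega_w}(z)\big)-\frac1B\sum_{\omega\le B}\Psi\big(\hat C_{w,\omega}(z)\big)\Big].$$
The oracle residuals are independent of the frequencies. For them, $V$ is centered with variance at most $K$.

**Step 1: the posterior.** Let $g_\omega=\sqrt2\,b^{-1}\sin(2\pi\omega\,\cdot/b^2)$. These functions are orthonormal and have integral zero on $I_w$. Put $X_{w,\omega}=\int_{I_w}g_\omega\,d\Pi=\sqrt2\,\mathrm{Im}\,C_{w,\omega}$.

Relative to the law $\mathbb P_1$ of intensity 1, the likelihood of $\omega$ in window $w$ is
$$L_{w,\omega}=\frac12\sum_{\pm}\prod_{t\in\Pi\cap I_w}(1\pm\beta g_\omega(t))=\sum_{k\text{ even}}\frac{\beta^k}{k!}\,\mathcal I_k(g_\omega^{\otimes k}).$$
This is the Wiener-Itô expansion [18, Chapters 12 and 18]. The $\mathcal I_k$ are orthogonal for different $k$, and $\mathbb E_1\mathcal I_k(g^{\otimes k})\mathcal I_k(\tilde g^{\otimes k})=k!\langle g,\tilde g\rangle^k$.

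Moreover $\mathcal I_2(g_\omega^{\otimes2})=X_{w,\omega}^2-\int_{I_w} g_\omega^2\,d\Pi$, and the last integral has mean 1 and variance at most $2/b^2$. With $\bar L_w=B^{-1}\sum_\omega L_{w,\omega}$, it follows that
$$\Big\|\frac{L_{w,\omega}-1}{\beta^2}-\frac{X_{w,\omega}^2-1}2\Big\|_{\mathbb L_2(\mathbb P_1)}\to0,\qquad\mathbb E_1(\bar L_w-1)^2=\frac{\cosh\beta^2-1}B=o(\beta^4).\tag{8}$$

Given the data and the seed, the $\omega_w$ are independent with laws $L_{w,\omega}/(B\bar L_w)$. So $V(\tilde Z)$ has conditional variance at most $K$ and conditional mean
$$K\beta^2\,\mathrm{Av}\big[D_{w,\omega}\Psi(\hat C_{w,\omega}(\tilde Z))\big],\qquad D_{w,\omega}=\beta^{-2}(L_{w,\omega}/\bar L_w-1).$$

Under $\mathbb P_1$, the variable $C_{w,\omega}$ converges in law to a standard complex Gaussian $\mathcal C$, uniformly in $\omega$, with all moments bounded. Under the prior mixture, the windows are i.i.d. with density $\bar L_w$. Therefore, by (8),
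$$\mathbb E\Big|D_{w,\omega}-\frac{X_{w,\omega}^2-1}2\Big|=\mathbb E_1\Big|\frac{L_{w,\omega}-\bar L_w}{\beta^2}-\bar L_w\frac{X_{w,\omega}^2-1}2\Big|\to0 .$$
Similarly, $\mathbb E(X_{w,\omega}^2-1)^2\le C$. By Chebyshev's inequality over the windows and the rotational symmetry of $\mathcal C$,
$$\mathrm{Av}\big[(X_{w,\omega}^2-1)\Psi(C_{w,\omega})\big]\xrightarrow{\ \mathbb P\ }\gamma:=\mathrm{Cov}\big(|\mathcal C|^2,\Psi(\mathcal C)\big)>0.\tag{9}$$

**Step 2: the two Fourier coefficients have close moduli.** We show that, uniformly in $w$, $\omega$ and $\lambda$,
$$\mathbb E_\lambda\big(|\hat C_{w,\omega}(Z)|-|C_{w,\omega}|\big)^2\le C\eta^2+o(1).\tag{10}$$

Let $\sigma=T_{(w-1)b^2}$ and $\sigma'=T_{wb^2}$, and put $k'(t)=k(t)-(w-1)b^2$. The integral of $\lambda_p-1$ over any interval is $O(ab^2)=O(b)$. So $\sigma$ and $\sigma'$ are at mean distance $O(\sqrt n+b)=o(b^2)$ from the ends of $I_w$.

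If $H$ is predictable, bounded by 2 and supported in $I_w\cup(\sigma,\sigma']$, the martingale isometry gives
$$\mathbb E_\lambda\Big|\frac1b\int H\,(d\Pi-dt)\Big|^2\le\frac4{b^2}\,\mathbb E_\lambda\int|H|^2dt+O(a^2b^2).\tag{11}$$
The last term is $o(1)$. By (11), the part of $C_{w,\omega}$ coming from times $t\le\sigma$ has mean square $o(1)$.

Multiply the remaining part by the unimodular factor $\mathrm e(-\omega\sigma/b^2)$ and add $\hat C_{w,\omega}(Z)$. By (6), the result is $b^{-1}\int H\,(d\Pi-dt)$ with the predictable integrand
$$H(t)=\mathrm e\Big(\frac{\omega(t-\sigma)}{b^2}\Big)\mathbf 1_{I_w\cap(\sigma,\infty)}(t)-\mathrm e\Big(\frac{\omega\lceil k'(t)/b\rceil}b\Big)\mathbf 1_{(\sigma,\sigma']}(t).$$
The symmetric difference of the two intervals has mean length $o(b^2)$. On their intersection,
$$|H(t)|\le2\pi\eta\big(1+|k'(t)-(t-\sigma)|/b\big).$$
For each $t\in I_w$, the strong Markov property at $\sigma$ gives $\mathbb E_\lambda[(k'(t)-(t-\sigma))^2\mathbf 1_{t>\sigma}]\le Cb^2$. Now (11) proves (10).

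**Step 3: conclusion.** Suppose that $\|\hat\lambda-1\|_2^2\le R:=\eta^3/b$. By Parseval's identity and (5),
$$\mathrm{Av}\,|\hat C_{w,\omega}(\tilde Z)-\hat C_{w,\omega}(Z)|^2\le\frac{8nR}{KB}\le C\eta^2 .$$
The function $\Psi$ is a bounded, 1-Lipschitz function of the modulus. Combine the last display with Step 1 and (10), using the Markov and Cauchy-Schwarz inequalities. On five likely events, including the one needed for (5),
$$\mathrm{Av}\big[D_{w,\omega}\Psi(\hat C_{w,\omega}(\tilde Z))\big]\ge\gamma/3-C\eta .$$
Choose $\eta$ so that this is at least $\gamma/4$. On one more likely event,
$$V(\tilde Z)\ge\gamma K\beta^2/4-C\sqrt K\ge(cA^{2s+1}-C)\sqrt K .$$
For large $A$ this gives (7), with $R\asymp1/b\asymp D_n/n$. Since $a^2=o(1/b)$, the lower bound of Theorem 1(ii) follows. ∎

#### 5.3.4 Proof of Theorem 2

Take $p=n$. In Section 5.3.2, the $\chi^2$ divergence of the prior mixture from $\mathbb P_1$ is
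$$\cosh\big(2a^2b\|\chi\|_2^2\big)^d-1,$$
which tends to 0 because $a^2b=O(1/d)$ and $d\to\infty$. In Section 5.3.3, by (8), it is
$$\big(1+(\cosh\beta^2-1)/B\big)^K-1,$$
which tends to 0 because $K\beta^4$ is bounded and $B\to\infty$.

In both cases (7) therefore holds under $\mathbb P_1$, up to $o(1)$, with $R\asymp D_n/n$. This proves Theorem 2. ∎
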